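# The Round Complexity of Distributed Information Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Information regularization labels a set of points by minimizing the information that the labels carry within regions. Its solution can be computed by passing messages between points that share a region. We determine how many rounds this takes for the best possible algorithm. With $n$ points, $k$ labels and spectral gap $\gamma$, the worst case is $\Theta\big(\sqrt{k/(\gamma\log k)}\,\log^{3/2}n\big)$ once $n$ exceeds a fixed power of $k/\gamma$. Harmonic labelings need only $O(\gamma^{-1/2}\log n)$ rounds. With three or more labels, the lower bound holds even for naming a label that the solution predicts with probability $0.99$, because the regularizer can amplify a polynomially weak signal into a confident prediction.

## 1 Introduction

Graph-based semi-supervised methods spread a few observed labels over many points. When the penalty is quadratic, the solution is a harmonic function [1] and the reach of the labels is well understood. If the system has spectral gap $\gamma$, Chebyshev approximation [2] determines the value at a point, to accuracy $1/n$, from the data within distance $O(\gamma^{-1/2}\log(n/\gamma))$.

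Corduneanu and Jaakkola [3], building on [4, 5], use mutual information as the penalty and minimize it with a distributed algorithm of Blahut–Arimoto type. Subramanya and Bilmes [6] prove convergence for a related scheme. General analyses of such iterations give an $O(1/t)$ error in the objective, or linear rates governed by the curvature of the instance [7, 8]. Algorithm-independent decay of influence is known for strongly convex network flows on expanders [9] and for programs with uniform second-order bounds [10]. The information regularizer has no uniform bounds of this kind.

We ask how far information must travel in *any* distributed computation of the solution. For $\gamma\le1/8$ and $n$ at least a fixed power of $k/\gamma$, we show that

$$\Theta\left(\sqrt{\frac{k}{\gamma\log k}}\;\log^{3/2}n\right)$$

rounds are necessary and sufficient for accuracy $1/n$ at every point. For $k\ge3$, constant accuracy is no easier. To our knowledge, neither bound was known.

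We first define the problem and establish a substitute for strong convexity. We then show that a local solution is accurate, and construct instances on which no algorithm does better.

## 2 The locality problem

Let $\mathcal S$ be a set of $n$ points and $\mathcal Y$ a set of $k\ge2$ labels. As in [3], regions $R\subseteq\mathcal S$ come with a joint distribution $P(x,R)$, positive exactly when $x\in R$, with $P(x)=1/n$. We write $E$ for expectation over $(X,R)\sim P$. For a function $h$ on $\mathcal S$ put $h(R)=\sum_xP(x|R)h(x)$, and define $Q(y|R)$ from $Q(y|x)$ in the same way.

Labels may enter in two ways. At a *clamped* point, $Q(\cdot|x)$ is a prescribed distribution. The other points are *free* and carry loss weights $\ell(x,y)\ge0$. We set $\ell=0$ at clamped points. The convex objective is

$$J(Q)=E\sum_yQ(y|X)\log\frac{Q(y|X)}{Q(y|R)}-E\sum_y\ell(X,y)\log Q(y|X).\tag{1}$$

Up to scaling, the criterion of [3] is the case $\ell(x,y)=n\hat P(y,x)/\lambda$. Its small-$\lambda$ variant clamps the labeled points and has $\ell=0$.

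Put $\ell(x)=\sum_y\ell(x,y)$. An instance *has gap* $\gamma\in(0,1]$ if every $u$ vanishing at the clamped points satisfies

$$E\,\mathrm{Var}(u(X)|R)+E[\ell(X)u(X)^2]\ge\gamma\,E[u(X)^2].\tag{2}$$

For $\ell=0$, this says that the walk $x\to R\to x'$, killed at clamped points, has spectral radius at most $1-\gamma$. The harmonic labeling is the distribution of the label at which this walk stops. Throughout,

$$\theta=\frac{\gamma\log k}{k}.$$

We use Linial's model of distributed computation [11]. Two points are adjacent if they share a region. Each point knows $n,k,\gamma$, its own label data and the weights of its regions. In each round, adjacent points exchange arbitrary messages. The output of a point after $t$ rounds can therefore be any function, possibly randomized, of the data within distance $t$.

Logarithms are natural, and $\lesssim$ and $\asymp$ hide absolute constants. We use

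$$d(s,t)=s\log\frac st-s+t,\qquad\phi(s)=(\sqrt s-1)^2,\qquad\psi(s)=s-1-\log s\ge\phi(s),$$

together with the estimate

$$d(s,t)\asymp(\sqrt s-\sqrt t)^2\big(1+\log_+(s/t)\big).\tag{3}$$

Indeed, the ratio of the two sides is a positive continuous function of $s/t$, with limits $1,2,1$ at $0,1,\infty$.

## 3 Regularizer and the price of a new label

Assume until Corollary 4 that $\ell(x,y)>0$ for all free $x$ and all $y$. A minimizer $Q^*$ is then positive at free points. Put $\ell^*(x,y)=\ell(x,y)/Q^*(y|x)$ at free points and $\ell^*=0$ elsewhere. At each free $x$ there is a multiplier $V(x)$ with

$$\sum_RP(R|x)\log\frac{Q^*(y|x)}{Q^*(y|R)}-\ell^*(x,y)=V(x)\quad\text{for all }y.\tag{4}$$

For $h\ge0$ vanishing at the clamped points, define

$$\Lambda(h)=E\Big[h(X)\log\frac{h(X)}{h(R)}\Big]-E[h(X)V(X)].$$

This is the first-order cost of moving mass $h$ to a label outside $\mathcal Y$. We bound it from below by averaging (4) over the labels, with weights that favor likely labels but vary slowly. For $z\in\mathbb R^k$ let

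$$r_y(z)=\sum_{y'}\min(1,e^{z_{y'}-z_y}),\qquad w_y(z)=\log\frac{ek}{r_y(z)},\qquad a_y(z)=20+w_y(z).$$

These are unchanged when a constant is added to $z$. The label with the $j$th largest coordinate has $r_y\ge j$, so $\sum_yw_y\le2k$. For a positive probability vector $q$ we have $r_y(\log q)\le\min(k,1/q_y)$. Hence

$$\sum_ya_y\le22k,\qquad w_y(\log q)\ge1+\log_+(kq_y)\ge q_y\log k.\tag{5}$$

The last step is clear for $q_y\le1/k$ and follows from concavity on $[1/k,1]$.

**Lemma 1** *For all $z,v\in\mathbb R^k$,*

$$\sum_y\big[a_y(z)(e^{v_y}-1)-a_y(z+v)v_y\big]\ge\sum_yw_y(z)(e^{v_y/2}-1)^2.$$

**Proof** We first show that $w$ is 2-Lipschitz in the Euclidean norm. Where the coordinates are distinct, its Jacobian is $\mathrm{diag}(M\mathbf 1)-M$, with

$$M_{yy'}=\frac{e^{z_{y'}-z_y}}{r_y}\,\mathbf 1\{z_{y'}<z_y\}.$$

The row sums of $M$ are at most 1. The quantity $e^{z_y}r_y=\sum_{y''}\min(e^{z_y},e^{z_{y''}})$ is ordered as $z_y$ is, so $M_{yy'}\le1/r_{y'}$. Column $y'$ has fewer than $r_{y'}$ nonzero entries, so the column sums are also at most 1. The Jacobian thus has norm at most 2.

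Let $D=\{y:v_y<-2\}$. Let $v'$ equal $v$ off $D$ and $0$ on $D$, and put $U=\|v'\|$. Split $\Delta=w(z+v)-w(z)$ as $\Delta'+\Delta''$, where $\Delta'=w(z+v')-w(z)$. Then $\|\Delta'\|\le2U$.

Passing from $z+v'$ to $z+v$ only lowers the coordinates in $D$. For $y\notin D$ this gives $0\le\Delta''_y\le\log(1+|D|/r_y(z+v))$, so

$$\sum_{y\notin D}(\Delta''_y)^2\le\int_0^\infty\log^2(1+|D|/s)\,ds=\frac{\pi^2}3|D|\le4|D|.$$

For $y\in D$ it gives $-\Delta''_y\le|v_y|$. Since also $-\Delta_y\le w_y(z)$, these labels satisfy

$$\Delta_yv_y\le w_y(z)(|v_y|-2)+2|\Delta'_y|+2|v_y|.$$

Summing over all labels and using Cauchy–Schwarz,

$$\langle\Delta,v\rangle-\sum_{y\in D}w_y(z)(|v_y|-2)\le2U^2+6U\sqrt{|D|}+2\sum_{y\in D}|v_y|\le5U^2+\sum_{y\in D}(3+2|v_y|).$$

The right side is at most $20\sum_y\psi(e^{v_y})$, because $\psi(e^v)\ge v^2/4$ for $v\ge-2$ and $\psi(e^v)\ge|v|-1$ for $v<-2$.

The left side of the lemma equals $\sum_ya_y(z)\psi(e^{v_y})-\langle\Delta,v\rangle$. It is therefore at least

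$$\sum_{y\notin D}w_y(z)\psi(e^{v_y})+\sum_{y\in D}w_y(z)(1+e^{v_y})\ge\sum_yw_y(z)\phi(e^{v_y}).\qquad\square$$

**Lemma 2** *If the instance has gap $\gamma$, then $\Lambda(h)\ge\frac{\theta}{22}E[h(X)]$.*

**Proof** The function $\Lambda$ is continuous and homogeneous of degree one. Let $h$ minimize it subject to $Eh=1$, with value $\Lambda_0$. At each $x$ with $h(x)>0$, the Lagrange condition gives

$$\sum_RP(R|x)\log\frac{h(x)}{h(R)}-V(x)=\Lambda_0.$$

By (4), for every $y$,

$$\Lambda_0=\ell^*(x,y)-\sum_RP(R|x)\,v_y(x,R),\qquad v_y(x,R)=\log\frac{Q^*(y|x)\,h(R)}{Q^*(y|R)\,h(x)}.\tag{6}$$

Fix $R$ with $h(R)>0$ and put $q=Q^*(\cdot|R)$. Consider the distributions

$$\mu=P(\cdot|R),\qquad\nu=\frac{h\mu}{h(R)},\qquad\mu_y=\frac{Q^*(y|\cdot)\mu}{q_y}.$$

On the support of $\nu$ we have $e^{v_y}=\mu_y/\nu$, and the weight $a_y(x):=a_y(\log Q^*(\cdot|x))$ equals $a_y(\log q+v)$. Moreover, $E_\nu(1-e^{v_y})$ is the mass of $\mu_y$ outside that support. Lemma 1 therefore gives

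$$-E_\nu\sum_ya_y(X)v_y\ge\sum_yw_y(\log q)\,\|\sqrt\nu-\sqrt{\mu_y}\|^2\ge\log k\,\|\sqrt\nu-\sqrt\mu\|^2\ge\log k\,\frac{\mathrm{Var}(\sqrt h\,|R)}{h(R)}.$$

The middle step uses (5), the identity $\mu=\sum_yq_y\mu_y$ and the convexity of squared Hellinger distance.

Now multiply (6) by $P(x)h(x)a_y(x)$ and sum over $x$ and $y$. By (5), $\sum_ya_y(x)\ell^*(x,y)\ge\ell(x)\log k$. Applying (2) to $\sqrt h$ yields

$$\Lambda_0\,E\Big[h(X)\sum_ya_y(X)\Big]\ge\gamma\log k.$$

The expectation lies in $(0,22k]$, which proves the claim. $\square$

Let $E^*$ denote expectation when $(X,R)\sim P$ and $Y\sim Q^*(\cdot|X)$. For a positive function $s(x,y)$ equal to 1 at clamped points, write

$$\bar s=E^*[s|R,Y],\qquad e(s)=d(s,\bar s)+\ell^*\psi(s),\qquad G(s)=E^*e(s).$$

The mean $\bar s$ minimizes $E^*[d(s,c)|R,Y]$ over $c$. We may thus replace it by any positive function of $(R,Y)$ to obtain an upper bound.

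Suppose $Q$ is positive at free points and $g=Q/Q^*$. By (4), the first term of (1) changes by $E^*[d(g,\bar g)+\ell^*(g-1)]$ between $Q^*$ and $Q$. The second term changes by $-E^*[\ell^*\log g]$. Therefore

$$J(Q)-J(Q^*)=G(g).\tag{7}$$

The next bound replaces strong convexity. Its form is that of a weak Poincaré inequality [12].

**Lemma 3** *For every such $s$ and every $L\ge1$, we have $\theta\,E^*\phi(s)\lesssim L\,G(s)+e^{-L}$.*

**Proof** Put $u=\phi(s)$ and $h_y=Q^*(y|\cdot)u(\cdot,y)$. Apply Lemma 2 to each $h_y$, expressing $V$ through (4) for the same label $y$. This gives

$$\frac\theta{22}E^*u\le\sum_y\Lambda(h_y)=E^*[d(u,\bar u)+\ell^*u]\le E^*[d(u,\beta)+\ell^*\psi(s)],$$

where $\beta=\phi(\bar s)+e^{-L}$. It remains to show that $d(u,\beta)\lesssim L\,d(s,\bar s)+e^{-L}$.

If $u\le\beta$, this follows from (3) and $(\sqrt u-\sqrt\beta)^2\le2(\sqrt s-\sqrt{\bar s})^2+2e^{-L}$.

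If $u>\beta$, then $\sqrt u-\sqrt\beta\le|\sqrt s-\sqrt{\bar s}|$. Also $u\le\max(1,s)$ and $\beta\ge e^{-L}\max(1,\bar s)/4$. Hence $\log(u/\beta)\le L+\log4+\log_+(s/\bar s)$, and (3) applies again. $\square$

**Corollary 4** *For any $\ell\ge0$, an instance with gap $\gamma$ has a unique minimizer $Q^*$. For all feasible $Q$ and all $L\ge1$,*

$$\theta\,E\big\|\sqrt{Q(\cdot|X)}-\sqrt{Q^*(\cdot|X)}\big\|^2\lesssim L\,\big(J(Q)-J(Q^*)\big)+e^{-L}.\tag{8}$$

*If $\eta$ is added to all loss weights at free points, the resulting minimizers tend to $Q^*$ as $\eta\downarrow0$.*

**Proof** The perturbed objectives $J_\eta$ satisfy (8), by (7) and Lemma 3. We have $J_\eta\ge J$, and $J_\eta(Q)\to J(Q)$ when $Q$ is positive at free points. Mixing with the uniform distribution approximates any $Q$ by such positive $Q'$, with $\limsup J(Q')\le J(Q)$.

By lower semicontinuity, any limit point $Q^*$ of the perturbed minimizers therefore minimizes $J$ and satisfies (8). Taking $Q$ to be another minimizer and letting $L\to\infty$ gives uniqueness, and hence convergence. $\square$

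## 4 Distributed algorithm

Each point $x$ solves the problem on a ball around itself. Let $Q^{x,t}$ minimize $J$ after every free point $x'$ at distance at least $t$ from $x$ has been clamped to

$$Q_0(y|x')=\frac{1+\ell(x',y)}{k+\ell(x')}.$$

The terms of $J$ that remain variable involve only points within distance $t$. Thus $x$ can compute $Q^{x,t}(\cdot|x)$ in $t$ rounds.

To compare this solution with $Q^*$, we interpolate between the two across an annulus. The following lemma bounds the cost of doing so.

**Lemma 5** *In the setting of Lemma 3, let $g>0$ equal 1 at clamped points. Let $\vartheta:\mathcal S\to[0,\pi/2]$ vary by at most $\omega$ on $R$. Then $s=\cos^2\vartheta+g\sin^2\vartheta$ satisfies*

$$E^*[e(s)|R]\lesssim E^*[e(g)+\omega^2\phi(g)|R].$$

**Proof** Since $s$ lies between 1 and $g$, we have $\psi(s)\le\psi(g)$.

Fix $y$ and write $f(\vartheta,g)=\cos^2\vartheta+g\sin^2\vartheta$. Replace $\bar s$ by $c=\max_{x\in R}f(\vartheta(x),\bar g)$. Where $s\ge c$, monotonicity and joint convexity of $d$ give

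$$d(s,c)\le d\big(f(\vartheta,g),f(\vartheta,\bar g)\big)\le d(g,\bar g).$$

Where $s<c$, (3) gives $d(s,c)\lesssim(\sqrt s-\sqrt c)^2$. The function $\sqrt f$ is 1-Lipschitz in $\sqrt g$. By Cauchy–Schwarz, $(1+\sqrt g)\sin\vartheta\cos\vartheta\le\sqrt f$, so

$$|\partial_\vartheta\sqrt f|=\frac{|g-1|\sin\vartheta\cos\vartheta}{\sqrt f}\le|\sqrt g-1|.$$

Thus $(\sqrt s-\sqrt c)^2\le2\omega^2\phi(g)+2(\sqrt g-\sqrt{\bar g})^2$, and (3) finishes the proof. $\square$

**Theorem 6** *There is an absolute constant $C$ with the following property. In any instance with gap $\gamma$, for any point $x$ and any $\epsilon\in(0,1)$, the total variation distance between $Q^{x,t}(\cdot|x)$ and $Q^*(\cdot|x)$ is at most $\epsilon$ whenever*

$$t\ge C\sqrt{\frac k{\gamma\log k}}\;\log^{3/2}\frac{nk}{\gamma\epsilon}.$$

**Proof** We use Widman's hole-filling argument [13]. Additional clamping preserves (2), so Corollary 4 applies to both problems. We may therefore assume that all loss weights at free points are positive.

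Put $g=Q^{x,t}/Q^*$. Fix $L\ge1$, and let $W=\lceil\sqrt{L/\theta}\rceil$ and $m=\lfloor t/W\rfloor$. Write $\mathrm{dist}(R)$ for the least distance from $x$ to a point of $R$, and define

$$F_j=E^*\big[(e(g)+W^{-2}\phi(g))\,\mathbf 1\{\mathrm{dist}(R)<jW\}\big].$$

Fix $1\le j<m$. Call $R$ *inner* if $\mathrm{dist}(R)<jW$ and *outer* if $\mathrm{dist}(R)\ge(j+1)W$. Let $\vartheta$ be 0 up to distance $jW$, equal to $\pi/2$ from distance $(j+1)W$ on, and linear in between. It varies by at most $\pi/(2W)$ on each region.

The function $s$ of Lemma 5 equals 1 on inner regions and $g$ on outer regions. The conditional $Q^*s$ is feasible for the local problem, so $G(g)\le G(s)$ by (7). The outer terms cancel, and Lemma 5 bounds the terms in the annulus. Hence

$$E^*[e(g)\mathbf 1_{\rm inner}]\lesssim F_{j+1}-F_j.\tag{9}$$

Next, form $s'$ using $\pi/2-\vartheta$. It equals $g$ on inner regions and 1 on outer regions. By (9) and Lemma 5, $G(s')\lesssim F_{j+1}-F_j$. Since $W^{-2}\le\theta/L$, Lemma 3 gives

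$$W^{-2}E^*[\phi(g)\mathbf 1_{\rm inner}]\lesssim F_{j+1}-F_j+e^{-L}.$$

Adding (9), we obtain $F_j\le C_1(F_{j+1}-F_j+e^{-L})$ for an absolute $C_1$. Iteration yields

$$F_1\le\Big(\frac{C_1}{C_1+1}\Big)^{m-1}F_m+C_1e^{-L}.$$

To bound $F_m$, compare with the conditional that equals $Q_0$ at all free points. Its information term is at most $\log k$. Its loss at $x'$ exceeds the least possible loss by at most $\ell(x')\log(1+k/\ell(x'))\le k$. Hence $G(g)\le2k$ and $F_m\le2k+2$.

Finally, the squared total variation distance at $x$ is at most

$$\big\|\sqrt{Q^{x,t}(\cdot|x)}-\sqrt{Q^*(\cdot|x)}\big\|^2\le nW^2F_1.$$

When $m\ge1+(C_1+1)L$, the right side is $\lesssim nk^2Le^{-L}/\gamma$. Take $L$ to be a large constant times $\log(nk/(\gamma\epsilon))$. The required radius is $O(WL)=O(\theta^{-1/2}L^{3/2})$. $\square$

## 5 Long-range influence

**Theorem 7** *There are absolute constants $c,C>0$ with the following property. Let $k\ge3$, $\gamma\le1/8$ and $n\ge(k/\gamma)^C$. There are two instances with gap $\gamma$, with $\ell=0$ and with the same regions and weights, and there is a free point $x$, such that:*

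1. *the instances differ only in the observed labels of points at distance more than $c\,\theta^{-1/2}\log^{3/2}n$ from $x$;*
2. *$Q^*(1|x)\ge0.99$ in the first instance and $Q^*(2|x)\ge0.99$ in the second;*
3. *their harmonic labelings differ by at most $n^{-c}$ at every free point.*

An algorithm using at most $c\,\theta^{-1/2}\log^{3/2}n$ rounds has the same output distribution at $x$ in both instances. On one of them it names the wrong label with probability at least $1/2$.

The construction has two parts. A path attenuates a signal as slowly as Theorem 6 permits, and an amplifier restores it.

We specify instances by the *weights* $P(R|x)$. The weight of a region is the sum of the weights it receives, and $P(x|R)$ is the share of $x$ in that sum. Unassigned weight of a point goes to a singleton region, which contributes nothing to (1) or (4). A region needing weight $s$ from label $y$ receives it from $\lceil s\rceil$ private points clamped to $y$. A *node* is a set of free points that give identical weights to all other regions. By uniqueness, these points share one value of $Q^*$.

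If $u$ vanishes at clamped points, Cauchy–Schwarz gives $\mathrm{Var}(u|R)\ge P(\text{clamped}|R)\,E[u^2|R]$. Thus (2) holds whenever

$$\sum_RP(R|x)\,P(\text{clamped}|R)\ge\gamma\quad\text{for all free }x.\tag{10}$$

In our instances, each free point shares a region with a clamped point of each label. This makes $Q^*$ positive at free points, since otherwise moving toward the uniform distribution would have directional derivative $-\infty$. Hence (4) holds.

For a distribution $p$, write $z(p)=\log(p_1/p_2)$. Let $z(x)$ and $z(R)$ be its values at $Q^*(\cdot|x)$ and $Q^*(\cdot|R)$. Subtracting (4) for labels 1 and 2 gives

$$\sum_RP(R|x)\big(z(x)-z(R)\big)=0.\tag{11}$$

### 5.1 Attenuation along a path

A *path* consists of nodes $x_0,\dots,x_m$ of equal size. For $i<m$, the points of $x_i$ and $x_{i+1}$ each give weight $1/4$ to a region $E_i$, which contains no other points. Write $Q_i=Q^*(\cdot|x_i)$ and $z_i=z(Q_i)$, and put

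$$A_i=z(E_i)-z_i,\qquad B_i=z_i-z(E_{i-1}),\qquad B_0=A_m=0.$$

The path regions contribute $(B_i-A_i)/4$ to (11) at $x_i$.

**Lemma 8** *Let $0<\delta\le1$, $\sigma\ge0$ and $z^*\in\mathbb R$, and put $\xi_i=(z_i-z^*)_+$. Suppose that $Q_i(2)\ge1/5$ for all $i$, and that*

$$A_i\le B_i+4\delta\xi_i+\sigma\mathbf 1\{i=0\}\quad(i<m),\qquad\tau\le B_m+4\delta\xi_m.$$

*Then $\tau\le5e^{14m\sqrt\delta}(\sigma+5\xi_0)$.*

**Proof** The number $e^{z(E_i)}$ is the average of $e^{z_i}$ and $e^{z_{i+1}}$ with weights proportional to $Q_i(2)$ and $Q_{i+1}(2)$. Jensen's inequality gives $Q_{i+1}(2)B_{i+1}\le Q_i(2)A_i$.

Put $\Sigma_i=\sigma+4\delta\sum_{j\le i}\xi_j$. By induction, $Q_i(2)A_i\le\Sigma_i$ for $i<m$. Thus $A_i,B_{i+1}\le5\Sigma_i$, and so $\xi_{i+1}\le\xi_i+10\Sigma_i$. The quantity $M_i=\sqrt\delta\,\xi_i+\Sigma_i$ therefore obeys

$$M_{i+1}\le(1+4\sqrt\delta)(1+10\sqrt\delta)M_i\le e^{14\sqrt\delta}M_i.$$

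Finally, $\tau\le5\Sigma_m\le5M_m$ and $M_0\le\sigma+5\xi_0$. $\square$

### 5.2 Amplification with three labels

The instances will be symmetric in labels $3,\dots,k$, so $Q^*$ gives these labels equal probability at free points. Here we merge them into one third label, splitting any clamped weight of that label evenly among them. The merging commutes with the arithmetic and geometric averages below, so no constant depends on $k$.

**The ideal map.** Let $e_3=(0,0,1)$. For a nonnegative vector $c\in\mathbb R^3$ and $0\le\rho\le1/2$, define a *gate* acting on distributions by

$$T_c(p)_y\propto(c_y+\rho)\,\hat p_y^{\,1-\rho},\qquad\hat p=(1-\rho)\frac{p+e_3}2+\rho\Big(\frac13,\frac13,\frac13\Big).$$

Put $\eta=e^{-7}/20$. A *stage* $H_\rho$ has three layers:

$$u=T_{(\eta,1,0)}(p),\quad u'=T_{(1,\eta,0)}(p);$$

$$v=T_{(1,0,1)}(u),\quad v'=T_{(0,1,1)}(u');$$

$$H_\rho(p)=T_{(1,1,0)}\Big(\frac{v+v'}2\Big).$$

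At $\rho=0$, with $z=z(p)$, we find

$$v_1=\frac{\eta e^z}{1+2\eta e^z},\qquad v'_2=\frac{\eta e^{-z}}{1+2\eta e^{-z}},\qquad v_2=v'_1=0.$$

Consequently $H_0(p)_3=0$ and

$$z(H_0(p))=2z-\log\frac{1+2\eta e^z}{1+2\eta e^{-z}}.$$

A stage thus nearly squares the odds of label 1 against label 2.

Let $\mathcal K=\{p:|z(p)|\le7,\ p_3\le3/5\}$, a rectangle in the coordinates $(z,p_3)$. On $\mathcal K$ the last expression has $z$-derivative at least $1.8$. All five vectors $\hat p$ arising in a stage are positive at $\rho=0$, so the stage is jointly smooth in $(p,\rho)$ near $\mathcal K\times\{0\}$. By symmetry, $z(H_\rho(p))=0$ when $z(p)=0$. We can therefore fix an absolute $\rho>0$ such that

$$z(H_\rho(p))\ge1.7\,z(p),\qquad H_\rho(p)_3\le0.001\qquad(p\in\mathcal K,\ z(p)\ge0).\tag{12}$$

**Realization by regions.** Let $\zeta\le1/2$ be a small positive constant and put $K=\lceil2/\zeta^2\rceil$. Chain $r$ stages, taking as layer 0 a node $x_0$ with $N\ge K^{3r}$ points. Each gate in layer $j\in\{1,\dots,3r\}$ becomes a node of $K^{3r-j}$ points with two regions. The node makes up a fraction $\zeta$ of each.

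- The first region receives weight $(1-\zeta)(1-\rho)$ from each point of the node. Its remainder consists of the input nodes and clamped points, in the proportions that define $\hat p$.
- The second region receives weight $(1-\zeta)\rho$ from each point of the node. Its remainder consists of clamped points, with label $y$ in proportion to $(c_y+\rho)^{1/\rho}$.

A node feeds at most two gates, so each of its points spends at most $2/(K\zeta)\le\zeta$ on the next layer. The weights are therefore feasible. Each point of $x_0$ spends at most $K^{3r}/N$, and the new regions have total weight $O(K^{3r})$.

At each new free point, the sum in (10) is at least $(1-\zeta)^2/2\ge1/8$. In both regions of a gate, each of the three labels has a clamped share of at least some absolute $\eta_0>0$, independent of $\zeta$.

Regions carry influence in both directions, so it remains to control the feedback.

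**Lemma 9** *Let $\zeta$ be a sufficiently small absolute constant. If $Q^*(\cdot|x_0)\in\mathcal K$ and $z(x_0)>7(2/3)^r$, then the output node of some stage has $Q^*(1|x)\ge0.99$.*

**Proof** Let $U_j$ list the values of $Q^*$ in layer $j$. By (4), each value is the normalized weighted geometric mean of the distributions of its non-singleton regions. Thus

$$U_j=\Psi_j(U_{j-1},U_j,U_{j+1})\qquad(1\le j\le3r),$$

with the last argument absent in the final layer.

For any arguments, these region distributions have all entries at least $\eta_0$. Hence $\Psi_j$ is smooth on the product of simplices, and its entries are also at least $\eta_0$. If we drop the node's share $\zeta$ in its own regions and its weight of at most $\zeta$ in the next layer, we recover exactly the gates of layer $j$. So $\Psi_j$ differs from that gate map by $O(\zeta)$ in $C^1$ norm, uniformly in $j$.

Let $S$ exchange labels 1 and 2, and also the two nodes of any two-node layer. All the maps above commute with $S$. Put $\alpha_j=\|U_j-SU_j\|$ and $\alpha_{3r+1}=0$. For an absolute $C_2$,

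$$\alpha_j\le C_2\alpha_{j-1}+C_2\zeta(\alpha_j+\alpha_{j+1}).$$

If $C_2\zeta(1+2C_2)\le1/2$, backward induction gives $\alpha_j\le2C_2\alpha_{j-1}$ for all $j\ge1$.

Let $j<3r$ be a multiple of 3. Compose $\Psi_{j+1},\Psi_{j+2},\Psi_{j+3}$ through their first arguments. This gives $U_{j+3}=H_\rho(U_j)+O(\zeta)$. It also expresses $z(U_{j+3})-z(H_\rho(U_j))$ as a function of $U_j,\dots,U_{j+4}$ that is $O(\zeta)$-Lipschitz and changes sign under $S$. Therefore

$$|z(U_{j+3})-z(H_\rho(U_j))|\lesssim\zeta(\alpha_j+\dots+\alpha_{j+4})\lesssim\zeta\alpha_j\lesssim\zeta|z(U_j)|.$$

For small $\zeta$, (12) now shows that if $U_j\in\mathcal K$ and $z(U_j)\ge0$, then $z(U_{j+3})\ge1.5\,z(U_j)$ and the third coordinate of $U_{j+3}$ is at most $0.002$. The stage outputs thus remain in $\mathcal K$ until one has $z>7$, which happens within $r$ stages. That output gives label 1 probability at least $0.998/(1+e^{-7})>0.99$. $\square$

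### 5.3 Proof of Theorem 7

Fix $\zeta$ and $K$ as in Lemma 9, and set

$$r=\Big\lfloor\frac{\log n}{12\log K}\Big\rfloor,\qquad\kappa=\frac1{100\log K},\qquad\tau=n^{-\kappa},\qquad N=\lceil\sqrt n\,\rceil,\qquad b=n^{1/4}.$$

By taking $C$ large, we may assume that $n$ exceeds any given constant and that $k$, $1/\gamma$ and $1/\theta$ are at most $n^{\kappa/2}$. Then $K^{3r}\le n^{1/4}$ and $1.5^r\ge n^{3\kappa}$. Define

$$\delta=\frac{2\gamma\log(2k-3)}{(k-2)\log(1+4b)}\asymp\frac\theta{\log n},\qquad m=\Big\lfloor\frac{\kappa\log n}{14\sqrt\delta}\Big\rfloor\asymp\theta^{-1/2}\log^{3/2}n.$$

**The bare instance.** Take a path $x_0,\dots,x_m$ with $N$ points per node. For each $i$ and $y$, add a region $R_{i,y}$. It receives weight $\pi_y$ from each point of $x_i$, and $b_y$ times as much in total from clamped points of label $y$, where

$$(\pi_y,b_y)=(\delta,b)\quad(y=1,2),\qquad(\pi_y,b_y)=\Big(\frac{2\gamma}{k-2},1\Big)\quad(y\ge3).$$

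The regions with $y\ge3$ ensure (10). A constant conditional $q$ satisfies (4) exactly when $\pi_y\log(1+b_y/q_y)$ is independent of $y$. By the choice of $\delta$, the minimizer of this instance is

$$q=\Big(\frac14,\frac14,\frac1{2(k-2)},\dots,\frac1{2(k-2)}\Big).$$

**The two instances.** Attach the amplifier to $x_0$. Add a region $R_\circ$ that receives weight $\tau$ from each point of $x_m$ and the same total weight from clamped points. These points have label 1 in the first instance and label 2 in the second.

Each path point uses weight at most $\frac12+2\gamma+2\delta+\tau+n^{-1/4}\le1$. The construction uses $O(mn^{3/4})<n$ points, and we pad it with isolated clamped points. Both instances satisfy (10). Every amplifier point is at distance more than $m$ from the labels that differ, which gives part 1.

The harmonic walk is absorbed with probability at least $\gamma$ at each step, and is absorbed in $R_\circ$ with probability at most $\tau$ at each step. The two harmonic labelings thus differ by at most $\tau/\gamma\le n^{-\kappa/2}$. This gives part 3.

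**The signal at $x_0$.** Consider the first instance. The regions added to the bare instance have total probability $O(N\tau/n)$, and each carries information between 0 and $\log k$. The path values of $Q^*$ therefore minimize the bare objective to within $O(N\tau\log k/n)$. Apply (8) to the bare instance, padded to $n$ points, with $L=2\log n$. For every $i$,

$$\|\sqrt{Q_i}-\sqrt q\|^2\lesssim\theta^{-1}\tau\log^2n\le n^{-\kappa/2}\log^2n.$$

In particular $Q_i(1),Q_i(2)\ge1/5$, and $Q^*(\cdot|x_0)\in\mathcal K$.

We now list the remaining contributions to (11) at $x_i$.

- The regions $R_{i,y}$ with $y\ge3$ contribute zero.
- The regions $R_{i,1}$ and $R_{i,2}$ together contribute $\delta\big(z_i-\log\frac{b+Q_i(1)}{b+Q_i(2)}\big)$. The logarithm lies between 0 and $z_i$, so this is at most $\delta(z_i)_+$.
- At $x_0$, the amplifier contributes $O(n^{-1/4})$, since its regions have $|z(R)|\le\log(1/\eta_0)$.
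- At $x_m$, the region $R_\circ$ contributes $-\tau\log(1+1/Q_m(1))\le-\tau\log2$.

Lemma 8 therefore applies with $z^*=0$ and $\sigma=O(n^{-1/4})$. Since $e^{14m\sqrt\delta}\le n^\kappa$, it gives

$$z_0\ge n^{-2\kappa}/50>7(2/3)^r.$$

By Lemma 9, some stage output $x$ has $Q^*(1|x)\ge0.99$.

Exchanging labels 1 and 2 turns the first instance into the second, up to a renaming of points that fixes every stage output. Hence $Q^*(2|x)\ge0.99$ in the second instance, which gives part 2. $\square$

## 6 Binary labels

The amplifier uses a third label. With two labels, a path alone gives the matching bound at high accuracy.

**Theorem 10** *Let $k=2$, $\gamma\le1/8$ and $n\ge\gamma^{-C}$ for a large absolute $C$. Computing $Q^*$ to total variation $n^{-1/2}$ at every point, on all instances with gap $\gamma$, requires $\Omega(\gamma^{-1/2}\log^{3/2}n)$ rounds.*

**Proof** Take a path of single points, with regions $R_{i,1}$ and $R_{i,2}$ given by $(\pi_1,b_1)=(\delta,1)$ and $(\pi_2,b_2)=(2\gamma,1)$. Condition (10) holds. These two regions contribute $f(z_i)$ to (11), where

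$$f(z)=2\gamma\log(2+e^z)-\delta\log(2+e^{-z}),\qquad0<f'(z)\le\gamma e^z+\delta.$$

Choose $\delta$ so that $f$ vanishes at $z^*=-\frac18\log n$. Then $\delta\asymp\gamma/\log n$, and the solution of this bare instance is $z_i\equiv z^*$. Let $m=\lfloor\log n/(112\sqrt{2\delta})\rfloor$ and pad to $n$ points.

The second instance adds $R_\circ$ at $x_m$, with label 1 and $\tau=n^{-1/8}$. As before, (8) bounds the squared Hellinger change at each point by $O(\gamma^{-1}\tau\log n)$. Hence $Q_i(1)\le n^{-1/16}$ for all $i$. In this range $f'\le2\delta$, so $f(z_i)\le2\delta(z_i-z^*)_+$.

Lemma 8, with $2\delta$ in place of $\delta$ and $\sigma=0$, gives $z_0-z^*\ge n^{-1/4}/25$. The two values of $Q^*(1|x_0)$ thus differ by $\Omega(n^{-3/8})$, which exceeds $2n^{-1/2}$. The point $x_0$ cannot distinguish the instances in fewer than $m$ rounds. $\square$

## 7 Discussion

The spectral gap that controls harmonic labelings also controls information regularization, without any lower bound on the region weights or on $Q^*$. Compared with the Chebyshev bound, the radius grows by a factor of order $\sqrt{k\log n/\log k}$, and no algorithm can avoid this factor. Theorem 7 also shows that with three labels, a change that is polynomially small for the harmonic labeling can reverse a confident prediction.

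The lower bounds allow messages of any size, and the algorithm of Section 4 uses that freedom. We do not know whether the same number of rounds is attainable with $O(k)$ numbers per message. We also leave open the exact round complexity for binary labels at constant accuracy.
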